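# Ordinal Spherical Multidimensional Scaling Without Interior Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal spherical multidimensional scaling seeks points on $\mathbb S^{p-1}$ that reproduce given triplet comparisons. Coda and Arias-Castro established uniqueness in the large-sample limit for objects that fill an open set. We ask how much of this assumption is needed. Call an object *full* if other objects accumulate at it from every tangent direction. When $p\ge4$, three linearly independent full objects force every sequence of exact solutions to converge uniformly to the true configuration, up to orthogonal transformations. Two full objects do not. In particular, consistency holds for samples from any distribution that gives no mass to Lipschitz hypersurfaces. When $p=3$, both positive statements are false. For any prescribed factor, we construct a distribution on $\mathbb S^2$ that gives no mass to Lipschitz graphs, whose support has Hausdorff dimension one and is full at almost every point, and yet can be shrunk by that factor without changing any comparison.

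## 1 Introduction

In ordinal multidimensional scaling (MDS), objects must be placed in a space using only answers to questions such as "is $i$ more like $j$ or like $k$?". For directional data the natural space is the unit sphere $\mathbb S^{p-1}\subset\mathbb R^p$, with the inner product as similarity. Coda and Arias-Castro [1] recently showed that this problem is well posed in the limit. For $p\ge3$, if the objects become dense in an open set, then non-degenerate limits of solutions are orthogonal images of the true configuration.

Their argument turns inequalities into equalities. An open set contains exact isosceles triangles and exact midpoints, and a solution has to respect them. A set without interior may contain neither. This leads to our question: *how sparse can the set of objects be before its triplet comparisons stop determining it?*

The answer depends on the dimension. Say that an object is *full* if other objects accumulate at it from every tangent direction.

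- **For $p\ge4$, three linearly independent full objects suffice** (Theorems 3.4 and 3.7). The set may consist of three convergent sequences and their limits, with convergence as fast as one likes. Exact solutions converge uniformly after alignment, and nothing is assumed about their limits.
- **Two full objects do not suffice** (Theorem 3.6).
- **For $p=3$, no number of full objects suffices.** Theorem 4.4 gives a compact set of Hausdorff dimension one with a non-congruent copy that has the same comparisons. The set carries a measure that vanishes on all Lipschitz graphs, and almost all of its points are full.

In statistical terms, consider distributions that give no mass to Lipschitz hypersurfaces. Ordinal spherical MDS is consistent for all of them when $p\ge4$, and not for all of them when $p=3$ (Corollaries 3.8 and 4.5). We do not treat the circle, or subsets of $\mathbb S^2$ of dimension above one.

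### 1.1 Related work

The uniqueness question goes back to Shepard [2]. In Euclidean space it was settled by Kleindessner and von Luxburg [3] and Arias-Castro [4], and extended to unfolding in [5]. These results, like those of [1], assume density in an open set. Le Gouic [6] recovers geodesic spaces from quadruple comparisons. For order types of planar measures, Goaoc et al. [7] prove rigidity when the support has interior and give flexible examples of dimension below one.

Several of our tools are borrowed. Lemma 1.3 is a relative of Uhlhorn's theorem [8], in which signs of inner products replace orthogonality and no bijectivity is assumed. Its proof uses the spherical harmonic computation behind Gleason's theorem [9], in the form of an eigenvalue bound as in [10]. Lemma 3.1 adapts the packing argument of [4, Lemma 4]. Ellenberg and Jain [11] introduced progression-free sets into lower bounds for ordinal embedding on the line, and we use them too. Building Cantor sets from shifted lattices at widely separated scales follows Falconer [12] and Keleti [13].

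### 1.2 Outline of the paper

Section 2 treats external unfolding, where three full points suffice for every $p\ge3$. Section 3 treats MDS for $p\ge4$, and Section 4 gives the construction for $p=3$. Each section passes from the continuum to the discrete asymptotic setting.

### 1.3 Background and notation

Throughout, $p\ge3$, and $\rho$ is the geodesic distance on $\mathbb S^{p-1}$. For a unit vector $y$, let $P_y$ be the orthogonal projection onto $y^\perp$. The *bearing* of $x\ne\pm y$ from $y$ is $\pi_y(x)=P_yx/\|P_yx\|$.

A point $y\in\mathcal X\subset\mathbb S^{p-1}$ is **full** for $\mathcal X$ if every unit vector $u\perp y$ is the limit of $\pi_y(x_k)$ for some $x_k\to y$ in $\mathcal X\setminus\{y\}$. Equivalently, $(x_k-y)/\|x_k-y\|\to u$. Interior points are full, and a full point remains full for any dense subset that contains it.

A *gnomonic chart* is the central projection of an open hemisphere onto $\mathbb R^{p-1}$. It maps geodesics to lines. A *Lipschitz hypersurface* (a *Lipschitz graph* when $p=3$) is a set that, in some gnomonic chart and some orthonormal coordinates, is the graph of a Lipschitz function on $\mathbb R^{p-2}$. The first lemma is classical; see [14, Chapter 15].

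**Lemma 1.1.** *The points of any set $\mathcal X$ that are not full are covered by countably many Lipschitz hypersurfaces.*

*Proof.* Work in a chart. If $y$ is not full, then $\mathcal X$ misses a cone $\{y+tv:0<t<r,\ \|v\|=1,\ \|v-u\|<r\}$, where the unit vector $u$ and $r>0$ can be taken from fixed countable sets. Fix $(u,r)$ and a ball of diameter less than $r$. No two such points $y$ in that ball differ in a direction within $r$ of $\pm u$. So they lie on a Lipschitz graph over $u^\perp$. ∎

**Lemma 1.2.** *Let $y_1,y_2,y_3\in\mathbb S^{p-1}$ be linearly independent, and let $x,x'\in\mathbb S^{p-1}$. If $P_{y_i}x'$ is a non-negative multiple of $P_{y_i}x$ whenever $x\ne\pm y_i$, then $x'=x$.*

*Proof.* There are $i,j$ such that $x,y_i,y_j$ are independent. Then $x'\in\operatorname{span}(x,y_i)\cap\operatorname{span}(x,y_j)=\mathbb Rx$, and the sign condition excludes $x'=-x$. ∎

The next lemma is the only source of the restriction $p\ge4$. It will be applied with $d=p-1$.

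**Lemma 1.3.** *Let $d\ge3$, and let $\Psi\subset\mathbb S^{d-1}\times\mathbb S^{d-1}$ be closed and project onto the first factor. Suppose that*
$$\langle u,v\rangle\langle u',v'\rangle\ge0\quad\text{for all }(u,u'),(v,v')\in\Psi.\tag{1.1}$$
*Then $\Psi$ is the graph of an orthogonal transformation.*

*Proof.* Let $\psi(u)$ be the lexicographically smallest $u'$ with $(u,u')\in\Psi$. This is a Borel function. Let $u$ be a Lebesgue point of $\psi$, and let $v\perp u$. Each open hemisphere bounded by $v^\perp$ has density $1/2$ at $u$, so each contains a sequence along which $\psi$ tends to $\psi(u)$. By (1.1), $\langle\psi(u),\psi(v)\rangle=0$.

Put $T(u)=\psi(u)\psi(u)^\top$, so that $\operatorname{tr}T(u)T(v)=\langle\psi(u),\psi(v)\rangle^2$. Expand $T=\sum_kT_k$ in spherical harmonics, and let $a_k$ be the mean squared Frobenius norm of $T_k$. Then $\sum_k a_k=1$. Also $a_0\ge1/d$, because $\operatorname{tr}T_0=1$.

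By the Funk–Hecke formula [15], averaging over the equator $u^\perp$ multiplies harmonics of degree $k$ by $\lambda_k$, where $\lambda_0=1$, $\lambda_k=0$ for odd $k$, and
$$\lambda_{2j}=(-1)^j\frac{1\cdot3\cdots(2j-1)}{(d-1)(d+1)\cdots(d+2j-3)}.$$
Since $d\ge3$, we have $\lambda_k\ge-1/(d-1)$, with equality only for $k=2$. Averaging $\operatorname{tr}T(u)T(v)$ over orthogonal pairs gives
$$0=\sum_k\lambda_ka_k=\frac{d\,a_0-1}{d-1}+\sum_{k\ge1}\Big(\lambda_k+\frac1{d-1}\Big)a_k.$$
All terms on the right are non-negative, so $a_k=0$ for $k\ne0,2$. Hence, on a set $G$ of full measure, $T$ equals a matrix $\bar T$ of quadratic forms.

By continuity, $\operatorname{tr}\bar T(u)\bar T(v)$ is non-negative, vanishes when $v\perp u$, and equals $1$ when $v=u$. As it is a quadratic form in $v$, it must be $\langle u,v\rangle^2$. With (1.1), this gives $\langle\psi(u),\psi(v)\rangle=\langle u,v\rangle$ on $G$. So $\psi$ agrees on $G$ with an orthogonal $Q$.

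Finally, any $(u,u')\in\Psi$ satisfies $\langle u,v\rangle\langle Q^{-1}u',v\rangle\ge0$ for all $v$ in the dense set $G$. This forces $Q^{-1}u'=u$. ∎

## 2 Spherical external unfolding

Here the objects have known positions, and an individual is to be located from its ranking of them.

### 2.1 Continuum setting

As in [1], we say that $x'$ is *weakly equivalent* to $x$ with respect to $\mathcal Y$ if
$$\langle x,y\rangle<\langle x,y'\rangle\ \Rightarrow\ \langle x',y\rangle\le\langle x',y'\rangle\qquad\text{for all }y,y'\in\mathcal Y.$$

**Theorem 2.1.** *Let $p\ge3$, and let $\mathcal Y$ have three linearly independent full points. If $x'$ is weakly equivalent to $x$ with respect to $\mathcal Y$, then $x'=x$.*

*Proof.* Let $y\ne\pm x$ be full, and let $u\perp y$ be a unit vector with $\langle x,u\rangle>0$. Take $y_k\to y$ in $\mathcal Y$ from direction $u$. Eventually $\langle x,y_k-y\rangle>0$, and so $\langle x',y_k-y\rangle\ge0$. Normalizing and passing to the limit gives $\langle x',u\rangle\ge0$. As this holds for all such $u$, $P_yx'$ is a non-negative multiple of $P_yx$. Now apply Lemma 1.2. ∎

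### 2.2 Discrete asymptotic setting

**Corollary 2.2.** *Let $p\ge3$, and suppose that $\{y_i:i\ge1\}$ has three linearly independent full points. If $x_n'$ is weakly equivalent to $x_n$ with respect to $\{y_1,\dots,y_n\}$ for each $n$, then $\|x_n-x_n'\|\to0$.*

*Proof.* If $(x,x')$ is an accumulation point of $(x_n,x_n')$, then $x'$ is weakly equivalent to $x$ with respect to the whole sequence. Theorem 2.1 gives $x'=x$. ∎

## 3 Spherical multidimensional scaling when $p\ge4$

### 3.1 Discrete setting

Unknown distinct points $x_1,\dots,x_n\in\mathbb S^{p-1}$ are observed through their triplet comparisons. An *exact solution* is a map $f_n:\{x_1,\dots,x_n\}\to\mathbb S^{p-1}$ such that $\langle f_n(x_i),f_n(x_j)\rangle<\langle f_n(x_i),f_n(x_k)\rangle$ whenever $\langle x_i,x_j\rangle<\langle x_i,x_k\rangle$.

More generally, $f:\mathcal X\to\mathbb S^{p-1}$ is *weakly isotonic* if
$$\langle x,x'\rangle<\langle x,x''\rangle\ \Rightarrow\ \langle f(x),f(x')\rangle\le\langle f(x),f(x'')\rangle\qquad\text{for all }x,x',x''\in\mathcal X.$$
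It is *isotonic* if the inequality on the left is equivalent to the strict inequality on the right. An exact solution is weakly isotonic and, taking $k=i$, injective.

### 3.2 Continuum setting

We show that a weakly isotonic function preserves angles at a full point. We then use the fact that a spherical triangle is determined by its angles.

The lemmas are stated for sequences of functions, so that they also serve in Section 3.3. In Lemmas 3.1–3.3, $\mathcal X$ is a countable union of increasing sets $\mathcal X_n$, is itself countable, and each $f_n:\mathcal X_n\to\mathbb S^{p-1}$ is weakly isotonic. We say that $(f_n)$ *isolates* $y$ if $f_n(x)\ne f_n(y)$ for all distinct $x,y\in\mathcal X_n$ with this $y$, and all $n$.

**Lemma 3.1.** *Let $y\in\mathcal X$ be an accumulation point of $\mathcal X$, let $x\in\mathcal X\setminus\{y\}$, and let $\varepsilon>0$. There is $r>0$ such that, for all large $n$ and all $x'\in\mathcal X_n$ with $\|x'-y\|<r$,*
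$$\|f_n(x')-f_n(y)\|\le\varepsilon\|f_n(x)-f_n(y)\|.$$

*Proof.* Fix $m>(1+2/\varepsilon)^p$. Choose $z_0=x,z_1,\dots,z_m\in\mathcal X\setminus\{y\}$ with $\|z_k-y\|<\frac12\|z_{k-1}-y\|$, and set $r=\|z_m-y\|$. Let $n$ be so large that $\mathcal X_n$ contains $y$ and all the $z_k$.

For $j<k$ we have $\|z_k-z_j\|>\|z_k-y\|>\|x'-y\|$. Therefore
$$\|f_n(z_k)-f_n(z_j)\|\ge\|f_n(z_k)-f_n(y)\|\ge\|f_n(x')-f_n(y)\|=:\delta.$$
The points $f_n(z_k)$ also lie within $R=\|f_n(x)-f_n(y)\|$ of $f_n(y)$. If $\delta>0$, comparing volumes gives $m\le(1+2R/\delta)^p$, so that $\delta\le\varepsilon R$. ∎

**Lemma 3.2.** *Let $p\ge4$, let $y$ be full for $\mathcal X$, and suppose that $(f_n)$ isolates $y$. Then there are a subsequence and an orthogonal $Q$ such that, along the subsequence, $f_n(y)\to Qy$ and*
$$\pi_{f_n(y)}(f_n(x))\to Q\pi_y(x)\qquad\text{for all }x\in\mathcal X\setminus\{\pm y\}.$$

*Proof.* Write $\theta_n(x)=\rho(f_n(x),f_n(y))$, and fix $x\ne\pm y$. As $y$ is full, some $z\in\mathcal X$ has $\langle x,z\rangle<\langle x,y\rangle$. For large $n$, the point $f_n(z)$ is then at least as close to $-f_n(x)$ as $f_n(y)$ is. The triangle inequality gives
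$$0<\theta_n(z)\le2(\pi-\theta_n(x)).$$
Thus $0<\theta_n(x)<\pi$, and the bearing $b_n(x)=\pi_{f_n(y)}(f_n(x))$ is defined. Applying Lemma 3.1 to both $x$ and $z$ gives
$$\lim_{x'\to y}\ \limsup_{n\to\infty}\ \frac{\theta_n(x')}{\sin\theta_n(x)}=0.\tag{3.1}$$

Pass to a subsequence along which $f_n(y)\to y'$ and $b_n(x)\to b(x)$ for every $x\ne\pm y$. Let $\Psi$ be the set of all limits of $(\pi_y(x_k),b(x_k))$ with $x_k\to y$ in $\mathcal X\setminus\{y\}$. It is closed, and it projects onto the unit sphere of $y^\perp$ because $y$ is full. We claim that
$$\langle\pi_y(x),u\rangle\,\langle b(x),u'\rangle\ge0\qquad\text{for all }(u,u')\in\Psi,\ x\in\mathcal X\setminus\{\pm y\}.\tag{3.2}$$

Let $(x_k)$ produce $(u,u')$, and suppose that $\langle x,u\rangle>0$. For large $k$ we have $\langle x,x_k\rangle>\langle x,y\rangle$, so that $\langle f_n(x),f_n(x_k)\rangle\ge\langle f_n(x),f_n(y)\rangle$ for large $n$. By the spherical law of cosines, this reads
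$$\langle b_n(x),b_n(x_k)\rangle\ge\cot\theta_n(x)\,\tan\frac{\theta_n(x_k)}2.$$
Let $n\to\infty$ and then $k\to\infty$. By (3.1), $\langle b(x),u'\rangle\ge0$. If $\langle x,u\rangle<0$, all these inequalities are reversed. This proves (3.2).

Letting $x\to y$ in (3.2) shows that $\Psi$ satisfies (1.1). By Lemma 1.3, $\Psi$ is the graph of a linear isometry from $y^\perp$ to $y'^\perp$, which we extend to $Q$ by setting $Qy=y'$. Now (3.2) says that $\langle\pi_y(x),u\rangle\langle Q^{-1}b(x),u\rangle\ge0$ for all $u\perp y$. Hence $b(x)=Q\pi_y(x)$. ∎

**Lemma 3.3.** *Let $p\ge4$, and suppose that $(f_n)$ isolates three linearly independent full points $y_1,y_2,y_3$ of $\mathcal X$. Then a subsequence converges pointwise on $\mathcal X$ to an orthogonal transformation.*

*Proof.* Pass to a subsequence that converges pointwise to some $f$, and along which Lemma 3.2 holds at each $y_i$ with a transformation $Q_i$. Then $Q_iy_i=f(y_i)$, and
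$$P_{f(y_i)}f(x)=\lambda_i(x)\,Q_iP_{y_i}x\quad\text{with }\lambda_i(x)\ge0,\qquad\text{for }x\ne\pm y_i.\tag{3.3}$$

The angles of the triangle $f_n(y_1)f_n(y_2)f_n(y_3)$ converge to those of $y_1y_2y_3$, which lie in $(0,\pi)$. In a non-degenerate spherical triangle with angles $A,B,C$, the side $a$ opposite $A$ satisfies
$$\cos a=\frac{\cos A+\cos B\cos C}{\sin B\sin C}.$$
So the sides converge too. After composing with an orthogonal transformation, we may assume that $f(y_i)=y_i$. Taking $x=y_j$ in (3.3) then shows that each $Q_i$ fixes $V=\operatorname{span}(y_1,y_2,y_3)$ pointwise.

We next check that $Q_1x=Q_2x=Q_3x$ for every $x\in\mathcal X$. This is clear for $x\in V$. Otherwise, let $w\ne0$ be the component of $x$ in $V^\perp$. By (3.3), the component of $f(x)$ in $V^\perp$ equals $\lambda_i(x)Q_iw$ for each $i$. The $\lambda_i(x)$ are therefore equal. They are not all zero, since $f(x)$ cannot be parallel to every $y_i$. So the vectors $Q_iw$ coincide.

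By (3.3), the point $x'=Q_1^{-1}f(x)$ now satisfies the hypothesis of Lemma 1.2. Hence $f(x)=Q_1x$. ∎

**Theorem 3.4.** *Let $p\ge4$, and let $\mathcal X\subset\mathbb S^{p-1}$ be any set with three linearly independent full points $y_1,y_2,y_3$. Let $f:\mathcal X\to\mathbb S^{p-1}$ be weakly isotonic and, for each $i$, not constant on any neighborhood of $y_i$ in $\mathcal X$. Then $f$ is the restriction of an orthogonal transformation. In particular, this holds for every isotonic $f$.*

*Proof.* If $f(x)=f(y_i)$ with $x\ne y_i$, then weak isotonicity gives $f(x')=f(y_i)$ for all $x'$ closer to $y_i$ than $x$ is. This is excluded. So Lemma 3.3 applies to the constant sequence $(f)$ on a countable dense subset $\mathcal X_0$ containing the $y_i$. It gives $f=Q$ on $\mathcal X_0$ for some orthogonal $Q$.

For any $x\in\mathcal X$, the point $Q^{-1}f(x)$ is weakly equivalent to $x$ with respect to $\mathcal X_0$. By Theorem 2.1, it equals $x$. ∎

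**Remark 3.5.** Asking only that $f$ be non-constant on $\mathcal X$, as in the statement of [1, Theorem 3.7], is not enough even for open sets. If $\mathcal X$ consists of two antipodal caps of radius $\pi/8$, sending each cap to its center is weakly isotonic.

The number three cannot be lowered.

**Theorem 3.6.** *For every $p\ge3$, there is a countable compact set with two linearly independent full points that admits an isotonic function which is not orthogonal.*

*Proof.* In a plane $V$, take unit vectors $y_1,y_2$ at angle $\alpha$ and $\tilde y_1,\tilde y_2$ at angle $\tilde\alpha\ne\alpha$, with both angles in $(0,\pi)$. Let $A$ be the linear map that fixes $V^\perp$ and sends $y_i$ to $(\sin\alpha/\sin\tilde\alpha)\,\tilde y_i$. Put $f(x)=Ax/\|Ax\|$. The scalar factor is chosen so that $P_{\tilde y_i}A=Q_iP_{y_i}$ for an orthogonal $Q_i$ with $Q_iy_i=\tilde y_i$. Thus $f$ preserves angles at $y_1$ and at $y_2$.

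Start with $F=\{y_1,y_2\}$. We enlarge $F$ one point at a time, never adding $-y_1$ or $-y_2$. We maintain that, for $z,a,b\in F$ with $a\ne b$, the numbers $\langle z,a-b\rangle$ and $\langle f(z),f(a)-f(b)\rangle$ are non-zero with the same sign.

Choose $i$ and a unit vector $u\perp y_i$ that is orthogonal to no point of $F\setminus\{y_i\}$. Such $u$ are dense. Add $x=y_i\cos t+u\sin t$ with $t>0$ small. Its image approaches $\tilde y_i$ from direction $Q_iu$ as $t\to0$. Comparisons with $\{a,b\}\ne\{x,y_i\}$ are inherited, by continuity, from those with $y_i$ in place of $x$.

It remains to compare $x$ with $y_i$. This is trivial for $z\in\{x,y_i\}$. For other $z$ and small $t$, the two signs are those of $\langle z,u\rangle$ and $\langle Az,Q_iu\rangle$, and these numbers are equal.

Alternate between $i=1$ and $i=2$, let $t\to0$, and let the directions used at each $y_i$ be dense. On the resulting set $f$ is isotonic, and it changes the distance from $y_1$ to $y_2$. ∎

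### 3.3 Discrete asymptotic setting

The next result needs no assumption on the limit of the solutions. In particular, exact solutions cannot collapse to a point.

**Theorem 3.7.** *Let $p\ge4$, and let $x_1,x_2,\dots\in\mathbb S^{p-1}$ be distinct. Suppose that three linearly independent points of $\mathcal X_\infty=\{x_i:i\ge1\}$ are full for $\mathcal X_\infty$. Then any exact solutions $f_n$ satisfy*
$$\min_{Q\in O(p)}\ \max_{i\le n}\ \|f_n(x_i)-Qx_i\|\to0.$$

*Proof.* By Lemma 3.3, every subsequence has a further subsequence that converges pointwise to an orthogonal $Q$. It suffices to show that this convergence is uniform. If it is not, there are $z_n\in\{x_1,\dots,x_n\}$ such that, along a subsequence, $z_n\to z$ and $f_n(z_n)\to z'\ne Qz$.

For $a,b\in\mathcal X_\infty$ with $\langle z,a\rangle<\langle z,b\rangle$, passing to the limit gives $\langle z',Qa\rangle\le\langle z',Qb\rangle$. So $Q^{-1}z'$ is weakly equivalent to $z$ with respect to $\mathcal X_\infty$. This contradicts Theorem 2.1. ∎

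**Corollary 3.8.** *Let $p\ge4$, and let $x_1,x_2,\dots$ be drawn independently from a distribution $\mu$ that gives no mass to any Lipschitz hypersurface. Then the conclusion of Theorem 3.7 holds almost surely.*

*Proof.* Almost surely, the points are distinct and dense in the support of $\mu$, and $x_1,x_2,x_3$ are linearly independent. By Lemma 1.1, these three are almost surely full for the support, and hence for $\mathcal X_\infty$. ∎

A single smooth hypersurface is already a counterexample if the condition on $\mu$ is dropped. For $\phi,\phi'\in(0,\pi/2)$, the map $(\cos\phi,z\sin\phi)\mapsto(\cos\phi',z\sin\phi')$, $z\in\mathbb S^{p-2}$, is isotonic.

## 4 Spherical multidimensional scaling when $p=3$

Lemma 1.3 is false for $d=2$. Any increasing homeomorphism of the circle that commutes with the quarter turn preserves signs of inner products. We show that this freedom can be used consistently at all points and all scales.

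### 4.1 Continuum setting

Our set is a limit of finite unions of segments. At each stage, every segment is replaced by many short transversal ones.

We work in the unit disk of one gnomonic chart. There $|\cdot|$ is the Euclidean norm, and $\frac12|x-y|\le\rho(x,y)\le|x-y|$. We write $\langle\cdot,\cdot\rangle_y$ for the spherical inner product of tangent vectors at $y$.

A *pair* $\mathbf w=(w,\tilde w)$ consists of two non-zero vectors, thought of as a direction and its image. Pairs $\mathbf v,\mathbf w$ **agree** at $(y,\tilde y)$ if
$$\operatorname{sgn}\det(v,w)=\operatorname{sgn}\det(\tilde v,\tilde w),\qquad\operatorname{sgn}\langle v,w\rangle_y=\operatorname{sgn}\langle\tilde v,\tilde w\rangle_{\tilde y}\ne0.$$
They **agree strictly** if, in addition, the determinants are non-zero. Both notions are unaffected by negating a pair or normalizing its vectors.

**Lemma 4.1.** *Let $W$ be a non-empty compact set of pairs of unit vectors, any two of which agree at $(y,\tilde y)$. Suppose that $v$ is neither parallel nor $y$-orthogonal to $w$ for any $\mathbf w\in W$. Then there is a unit vector $\tilde v$ such that $(v,\tilde v)$ agrees strictly with every $\mathbf w\in W$.*

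*Proof.* Let $J$ and $\tilde J$ be the positive quarter turns at $y$ and $\tilde y$. Enlarge $W$ to $W^*$ by applying all powers of $(J,\tilde J)$. Since $\det(a,Jb)$ is a positive multiple of $\langle a,b\rangle_y$, any two members of $W^*$ have determinants of equal sign.

Let $\mathbf w_-,\mathbf w_+\in W^*$ have first vectors nearest to $v$ on either side. These vectors are at most a quarter turn apart, so $v$ is a combination of $w_-$ and $w_+$ with positive coefficients. Let $\tilde v$ be the normalization of $\tilde w_-+\tilde w_+$.

For $\mathbf w\in W^*$, the line $\mathbb Rw$ misses the open sector between $w_-$ and $w_+$. So $\det(w,w_-)$ and $\det(w,w_+)$ are neither of opposite signs nor both zero. Hence $\det(w,v)$ and $\det(\tilde w,\tilde v)$ have the same non-zero sign. Apply this to $\mathbf w\in W$ and to its quarter turn. ∎

A **scaffold** consists of:

- finitely many disjoint segments $S_i=\{a_i+te_i:0\le t\le1\}$, with $a_i,e_i\in\mathbb Q^2$, $e_i\ne0$, and union $\Sigma$;
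- an injective map $h$ on $\Sigma$ of the form $h(a_i+te_i)=\tilde a_i+t\tilde e_i$, with $\Sigma$ and $h(\Sigma)$ in the open unit disk;
- for each $i$, a pair $\mathbf v_i$ of unit vectors with $v_i\in\mathbb Q^2$, which will give the direction of the next generation.

Writing $W(y)=\{(x-y,\ h(x)-h(y)):x\in\Sigma\setminus\{y\}\}$, we require two properties.

**(S1)** For $y\in S_i$, any two pairs in $W(y)$ agree at $(y,h(y))$, and each of them agrees strictly with $\mathbf v_i$.

**(S2)** Three distinct collinear points of $\Sigma$ lie either on one segment or on three different segments. In the second case these segments are parallel, and on their union $h$ is the restriction of an invertible affine map.

As $y$ ranges over $S_i$, the normalized pairs of $\pm W(y)$ form a compact family. Indeed, points $x\in S_i$ contribute only the normalization of $\pm(e_i,\tilde e_i)$, and all other $x$ stay at positive distance. We use this fact whenever we appeal to compactness.

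A scaffold is **$\gamma$-narrow** if, for every $y\in\Sigma$, the unit vectors that are parallel or $y$-orthogonal to some $x-y$, $x\in\Sigma\setminus\{y\}$, form a set of length less than $\gamma$. It is **$M$-flat** if, along each $S_i$ and each $h(S_i)$, the $\rho$-speed of the parametrization by $t$ is between $1-1/M$ and $1+1/M$ times its initial value.

Behrend [16] proved that $\{0,\dots,m-1\}$ has a subset of size $m^{1-o(1)}$ with no three-term arithmetic progression. Multiplying such a set by $4$ gives, for any $\varepsilon\in(0,1)$, an integer $M\ge2$ and a set $D\subset\{0,\dots,M-1\}$ with
$$|D|\ge M^{1-\varepsilon},\qquad|2d-d'-d''|\ge4\ \text{ for all }d,d',d''\in D\text{ not all equal}.\tag{4.1}$$
Let $T_n=\{\sum_{j=1}^nd_jM^{-j}:d_j\in D\}$ and $N=M^n$.

**Lemma 4.2.** *For an $M$-flat scaffold, there are rational $\omega_i\in(0,1)$ and $c>0$ such that, for every $n\ge1$, the set*
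$$B=\bigcup_i\{a_i+(t+\omega_i/N)e_i:t\in T_n\}$$
*has the following properties.*

*(a) Distinct points of $B$ are at distance at least $c/N$, and so are their images.*

*(b) If $y,y',y''\in B$ lie on three different segments, then $\det(y'-y,y''-y)$ and the corresponding determinant of the images have the same sign and absolute value at least $c/N$.*

*(c) If $y,y',y''\in B$, where $y'\ne y''$ lie on the same segment, then $\rho(y,y')-\rho(y,y'')$ and the corresponding difference for the images have the same sign and absolute value at least $c/N$.*

*Proof.* Part (a) is clear.

For (b), the signs are equal by (S1). If no line meets all three segments, the bound follows by compactness. Otherwise (S2) applies. The segments $S_i,S_j,S_l$ are parallel, so the determinant is an affine function $\beta_0+\beta_it_i+\beta_jt_j+\beta_lt_l$ of the three parameters, with rational coefficients. Moreover $\beta_i\ne0$, because the line through $S_j$ misses $S_l$.

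Let $q$ be a common denominator of the coefficients of all these finitely many functions. Choose the $\omega_i$ so that none of the numbers $q(\beta_i\omega_i+\beta_j\omega_j+\beta_l\omega_l)$ is an integer. On $B$, the determinant multiplied by $qN$ differs from this number by an integer, which gives the bound. By (S2), the determinant of the images is a fixed non-zero multiple of it.

For (c), let $y',y''\in S_i$, and suppose first that $y\notin S_i$. The derivative of $\rho(y,\cdot)$ along $S_i$ at a point $z$ is a positive multiple of $\langle z-y,e_i\rangle_z$. By (S1) at $z$, it is non-zero and has the same sign as the corresponding derivative for the images. By compactness both are bounded away from zero, and the claim follows from (a).

Now let $y\in S_i$, and let $t,t',t''\in T_n$ correspond to $y,y',y''$. Let $j$ be the first position at which their digits are not all equal. Then $|t'-t''|\le M^{1-j}$, and by (4.1),
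$$|2t-t'-t''|\ge4M^{-j}-2M^{-j}\ge\tfrac2M|t'-t''|.$$
The number $\kappa=|t-t'|-|t-t''|$ equals $\pm(t'-t'')$ or $\pm(2t-t'-t'')$, so $|\kappa|\ge\frac2M|t'-t''|$. By flatness, $\rho(y,y')-\rho(y,y'')$, divided by the initial speed, is within $\frac1M|t'-t''|$ of $\kappa$. The same holds for the images. Since $|t'-t''|\ge1/N$, this proves (c). ∎

The next lemma is the inductive step. It matters that the bound on $\eta$ does not depend on $n$.

**Lemma 4.3.** *Consider an $M$-flat, $\gamma$-narrow scaffold with $\gamma\le1$. Let $u$ be a unit vector, and let $\gamma'>0$. For all sufficiently small rational $\eta>0$ and all $n\ge1$, the segments*
$$\{y+sv_i:0\le s\le\eta/N\},\qquad y\in B\cap S_i,$$
*with the map $h'(y+sv_i)=h(y)+s\tilde v_i$ and suitable pairs $(v',\tilde v')$ satisfying $|v'-u|<\gamma$, form a $\gamma'$-narrow scaffold.*

*Proof.* Implied constants do not depend on $n$ or $\eta$.

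*The new pairs.* Let $y\in S_i$. By narrowness, there is a rational unit vector $v'$ within $\gamma$ of $u$ that is neither parallel nor $y$-orthogonal to $v_i$ or to any $x-y$, $x\in\Sigma\setminus\{y\}$. Lemma 4.1 gives $\tilde v'$ such that $(v',\tilde v')$ agrees strictly with $\mathbf v_i$ and with all of $W(y)$.

By compactness, the same pair works on a closed neighborhood of $y$ in $S_i$. Finitely many of these neighborhoods cover $\Sigma$. We thus obtain pairs $\mathbf v'(y)$, $y\in\Sigma$, for which the relevant normalized determinants and inner products are uniformly bounded away from zero. The new segment based at $y\in B$ receives $\mathbf v'(y)$.

*Directions.* For a point $z$ of the new union $\Sigma'$, let $\bar z\in B$ be its base. Then $(z,h'(z))$ is within $O(\eta/N)$ of $(\bar z,h(\bar z))$. By Lemma 4.2(a), for small $\eta$ the new segments are disjoint and $h'$ is injective. Moreover, if $\bar z\in S_i$, then after normalization each pair in the new set $W'(z)$ either equals $\pm\mathbf v_i$ or is within $O(\eta)$ of a pair in $W(\bar z)$.

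By compactness, for small $\eta$ any two pairs in $W'(z)$ have inner products of the same non-zero sign. Each of them also agrees strictly with $\mathbf v'(\bar z)$.

*Orientations.* To finish (S1), we show that three distinct points of $\Sigma'$ have the same orientation as their images. There are five cases.

1. They have one base. Both determinants vanish.
2. They have exactly two bases. The orientations are equal and non-zero, because $\mathbf v_i$ agrees strictly with $W(y)$ for $y\in S_i$.
3. They have three bases, exactly two of them on one $S_i$. For $y\in S_i$ and $x\in\Sigma\setminus S_i$, the pairs $(e_i,\tilde e_i)$ and $(x-y,h(x)-h(y))$ agree strictly, by (S1) and (S2). This persists under the $O(\eta)$ change of directions.
4. They have bases on three different old segments. The determinants differ by $O(\eta/N)$ from those in Lemma 4.2(b), so they keep their common non-zero sign.
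5. They have three bases on one $S_i$. The three new segments are parallel, and on them $h'$ is the affine map $a_i+te_i+sv_i\mapsto\tilde a_i+t\tilde e_i+s\tilde v_i$. By (S1), this map has positive determinant.

Collinearity occurs only in cases 1 and 5, which gives (S2).

*Narrowness.* Let $\bar z\in S_i$. Seen from $z$, its own segment occupies at most two directions. The other new segments based on $S_i$ lie in directions within $O(\eta)$ of $\pm e_i/|e_i|$. The remaining $O(N)$ segments have length $\eta/N$ and are at distance bounded below. So the directions occupied, and their quarter turns, have total length $O(\eta)$. ∎

**Theorem 4.4.** *For every $\tau\in(0,1)$, there are a probability measure $\mu$ on $\mathbb S^2$ with compact support $\mathcal X$, and a continuous isotonic function $f:\mathcal X\to\mathbb S^2$, with the following properties.*

*(i) In geodesic distance, $\operatorname{diam}f(\mathcal X)\le\tau\operatorname{diam}\mathcal X$. In particular, $f$ is not orthogonal.*

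*(ii) $\mathcal X$ has Hausdorff dimension one. For each $s<1$, every ball of radius $r$ has mass at most $C_sr^s$.*

*(iii) $\mu$ gives no mass to any Lipschitz graph, and $\mu$-almost every point of $\mathcal X$ is full.*

*Proof.* *Construction.* Let $(M_k,D_k)$ satisfy (4.1) with $\varepsilon_k=1/(k+2)$, and let $(u_k)$ be a dense sequence of unit vectors. We build scaffolds numbered $k\ge1$. The $k$th is $M_k$-flat and $(1/k)$-narrow, has map $h_k$, and consists of $1/m_k$ segments of common length $\ell_k$.

The first scaffold is the segment $[0,\ell_1]\times\{0\}$, with $\ell_1$ small and rational, $h_1(z)=\tau z/4$, and $v=\tilde v=(3/5,4/5)$. The spherical metric is diagonal along the first axis, so (S1) holds. The other requirements are immediate.

Given scaffold $k$, let $c_k$ be the constant of Lemma 4.2. Choose
$$\eta_k\le\min\{m_k,\ \tau c_k/(100k)\}$$
small enough for Lemma 4.3 with $u=u_k$, $\gamma=1/k$ and $\gamma'=1/(k+1)$. Then choose $n_k$, which determines $N_k$, the set of bases $B_k$, and scaffold $k+1$. We have $\ell_{k+1}=\eta_k/N_k$ and $m_{k+1}\le N_k^{-(1-\varepsilon_k)}$. So for large $n_k$ the new scaffold is $M_{k+1}$-flat and satisfies
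$$\ell_{k+1}\le\ell_k/2,\qquad M_{k+1}m_{k+1}\le\ell_{k+1}^{1-2\varepsilon_k}.\tag{4.2}$$

A *chain* is a sequence $y_k\in B_k$ in which each $y_{k+1}$ lies on the segment based at $y_k$. Along a chain, the limits $z=\lim y_k$ and $f(z)=\lim h_k(y_k)$ exist, and
$$|z-y_k|,\ |f(z)-h_k(y_k)|\ \le\ 2\ell_{k+1}\ \le\ \frac{\tau c_k}{50\,kN_k}.\tag{4.3}$$
By Lemma 4.2(a), distinct chains have distinct limits. So $f$ is well defined and continuous on the compact set $\mathcal X$ of limits. Let $\mu$ be the law of the limit when each step of the chain is chosen uniformly. Its support is $\mathcal X$.

*Isotonicity.* Take $z,z',z''\in\mathcal X$ with $z'\ne z''$. Let $k$ be the first index at which the chains of $z'$ and $z''$ differ. Then $y_k'$ and $y_k''$ lie on the same segment of scaffold $k$. By Lemma 4.2(c) and (4.3), the numbers
$$\rho(z,z')-\rho(z,z'')\qquad\text{and}\qquad\rho(f(z),f(z'))-\rho(f(z),f(z''))$$
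are non-zero and have the same sign. So $f$ is isotonic.

*Proof of (i).* Let $\Delta\ge c_1/N_1$ be the Euclidean diameter of $B_1$. By (4.3), the Euclidean diameter of $\mathcal X$ is at least $24\Delta/25$, and that of $f(\mathcal X)$ is at most $(1/4+1/25)\tau\Delta$. Passing to $\rho$ costs at most a factor $2$.

*Proof of (ii).* The set $\mathcal X$ is covered by $1/m_{k+1}\le N_k/m_k$ balls of radius $2\ell_{k+1}$. Their radii sum to at most $2\eta_k/m_k\le2$. So the dimension is at most one.

Now take a ball centered in $\mathcal X$ of radius $r\in[\ell_{k+1},\ell_k)$, with $k\ge2$. By Lemma 4.2(a) and (4.3), all points of $\mathcal X$ in it descend from one segment of scaffold $k$. Their bases in $B_k$ lie in a subsegment of length at most $6r$.

If $r\le\ell_k/N_k$, there are at most $7$ such bases. By (4.2), the mass is then at most $7m_{k+1}\le7r^{1-2\varepsilon_k}$.

Otherwise, choose $j\le n_k$ with $M_k^{-j}<r/\ell_k\le M_k^{1-j}$. The bases have at most $7$ different strings of first $j-1$ digits. By (4.1) and (4.2), the mass is at most
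$$7m_k|D_k|^{1-j}\le7M_km_k\,(r/\ell_k)^{1-\varepsilon_k}\le7r^{1-2\varepsilon_{k-1}}.$$
Since $\varepsilon_k\to0$, the bound on balls follows. The mass distribution principle then gives dimension at least one.

*Proof of (iii).* Let $E\subset\mathcal X$ be a Borel set of positive mass. For $z\in\mathcal X$, let $\mathcal X_k(z)$ be the set of points that descend from the same segment of scaffold $k$ as $z$. By martingale convergence, some $z\in E$ satisfies $\mu(E\mid\mathcal X_k(z))\to1$.

The set $\mathcal X_{k+1}(z)$ carries at most half the mass of $\mathcal X_k(z)$. So for all large $k$ there is $z_k\in E\cap\mathcal X_k(z)\setminus\mathcal X_{k+1}(z)$. We have $z_k\to z$. By Lemma 4.2(a) and (4.3), the direction of $z_k-z$ is, up to sign, within $1/k$ of the direction of that segment. The latter is within $1/(k-2)$ of $u_{k-2}$.

Hence every line through $z$ is a limit of secants of $E$ at $z$. This property is preserved by changes of chart, and no subset of a Lipschitz graph has it. So $\mu$ vanishes on Lipschitz graphs. By Lemma 1.1, almost every point is full. ∎

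### 4.2 Discrete asymptotic setting

**Corollary 4.5.** *Let $x_1,x_2,\dots$ be drawn independently from the measure $\mu$ of Theorem 4.4. Almost surely, every $x_i$ is full for $\{x_j:j\ge1\}$, and any three of the points are linearly independent. Nevertheless, $f$ is an exact solution for every $n$, and almost surely*
$$\liminf_{n\to\infty}\ \min_{Q\in O(3)}\ \max_{i\le n}\ \rho(f(x_i),Qx_i)\ \ge\ \frac{1-\tau}2\operatorname{diam}\mathcal X>0.$$
*Thus Theorem 3.7 and Corollary 3.8 are false for $p=3$.*

*Proof.* The first claim follows from Theorem 4.4(iii), as in Corollary 3.8. The diameter of the sample tends to that of $\mathcal X$, so the bound follows from Theorem 4.4(i) and the triangle inequality. ∎

The samples $(x_i)$ and $(f(x_i))$ produce identical data, so no method based on triplet comparisons can recover both. Taking individuals and objects both equal to $\mathcal X$, and applying $f$ to each, gives the same non-uniqueness for spherical internal unfolding. External unfolding with these objects as landmarks remains consistent, by Corollary 2.2.
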